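# Cost-Constrained High Dimensional Regression with the Optimal Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a budget cannot pay for every relevant covariate, the best affordable model may replace expensive covariates by cheap proxies. The error bound of Hyun and Wang for fast cost-constrained regression (FCR) requires weak correlation, and its approximation term is too large to register the benefit of proxies. We determine how small the approximation term can be made. For a design with an arbitrary sparse condition number $\kappa$, we construct an estimator that respects the budget exactly. Its squared prediction error is at most
$$\rho(\kappa)=1+\frac{(\kappa-1)^3}{(3\kappa+1)^2}$$
times that of the best affordable model, apart from terms due to noise and to a geometrically converging iteration. The running time is exponential only in the number of true signals. Unless P = NP, no polynomial-time method attains a smaller constant, even with two signals. Under a gap condition the approximation term disappears, and the best affordable model is recovered together with its proxies.

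*Key words and phrases:* budget, Chebyshev polynomial, cost constraint, high dimensional regression, NP-hardness, oracle inequality

## 1. Introduction

Covariates often have prices. A clinic that cannot afford a laboratory test may instead ask several inexpensive questions whose answers are correlated with the test result. These answers may have zero coefficients in the true model and still belong to the best affordable one. We call the covariates with nonzero true coefficients *signals*, and any other selected covariates *proxies*.

Proxies distinguish regression under a budget from ordinary best subset selection. Even when the signals are few and accurately estimated, exponentially many sets of substitutes remain to be compared. This paper asks how close a tractable method can come to the best affordable model.

### 1.1 Problem Statements

We observe $\boldsymbol y=\mathbf X\boldsymbol\beta^{true}+\boldsymbol\zeta$. The design $\mathbf X\in\mathbb R^{n\times p}$ is fixed, with centered columns $X_j$ of length $\sqrt n$, and $\boldsymbol\beta^{true}$ has $p_0\ge1$ nonzero entries. The errors are independent, with $\mathbb E e^{t\zeta_i}\le e^{\sigma^2t^2/2}$ for all $t$. The costs $c_j$ and the budget $C$ are positive integers, and $\mathcal C=\{\boldsymbol\beta:\sum_{j:\beta_j\ne0}c_j\le C\}$.

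Write $G=\mathbf X^\top\mathbf X/n$ and $\|\boldsymbol v\|_G^2=\boldsymbol v^\top G\boldsymbol v$. Minimizing the expected squared loss within the budget gives the target and its approximation error,
$$\boldsymbol\beta^*\in\arg\min_{\boldsymbol\beta\in\mathcal C}\|\boldsymbol\beta-\boldsymbol\beta^{true}\|_G,\qquad A_{\mathcal C}=\|\boldsymbol\beta^*-\boldsymbol\beta^{true}\|_G.\tag{1.1}$$
Let $\mathcal I^*$ be the support of $\boldsymbol\beta^*$. Fix a positive integer $q\ge|\mathcal I^*|$, for example the largest size of an affordable set, and put
$$\mathcal F=\Big\{\mathcal I:\sum_{j\in\mathcal I}c_j\le C,\ |\mathcal I|\le q\Big\}.$$

Let $b_-(m)$ and $b_+(m)$ be the minimum and maximum of $\|\boldsymbol v\|_G^2$ over unit vectors with at most $m$ nonzero entries. Let $R_{\mathcal C}$ be the Euclidean distance from $\boldsymbol\beta^{true}$ to $\mathcal C$. A nearest point is obtained by setting some entries to zero, so
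$$A_{\mathcal C}\le\sqrt{b_+(p_0)}\,R_{\mathcal C}.\tag{1.2}$$

### 1.2 Literature review

Yu, Fu and Liu (2022) combined gradient steps with knapsack projections. Hyun and Wang (in press) added least squares refitting, following Foucart (2011) and Huang et al. (2018), and obtained FCR. Their Theorem 3 is the result we improve.

Let $\theta$ be the largest norm of a block $G_{\mathcal I\mathcal J}$ with $\mathcal I,\mathcal J$ disjoint and of size at most $q$. Suppose that the FCR iterates $\boldsymbol\beta^k$ have at most $q$ nonzero entries and that
$$r:=\frac{2\theta+(1+\sqrt2)\theta^2}{b_-(q)^2}+\frac{(1+\sqrt2)\theta}{b_-(q)}<1.$$
Their theorem states that, with probability at least $1-2\alpha$,
$$\|\boldsymbol\beta^{k+1}-\boldsymbol\beta^*\|_2\le b_3r^k\|\boldsymbol\beta^*\|_2+b_2b_4R_{\mathcal C}+b_4\sigma\sqrt{\frac{2q\log(p/\alpha)}n},\tag{1.3}$$
where
$$b_2=\sqrt{\frac{b_+(q)b_+(p_0)b_+(p_0+q)}{b_-(p_0+q)}},\qquad b_3=1+\frac\theta{b_-(q)},\qquad b_4=\frac{rb_3}{(1-r)\theta}+\frac1{b_-(q)}.$$
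A similar bound covers the missed coefficients. The hypothesis forces $\theta<0.204$, and $b_2b_4\ge4+\sqrt2$ even as the design becomes orthogonal. Their selection guarantee requires a budget that covers all signals.

For equal costs, exact minimization is NP-hard (Natarajan, 1995), and multiplicative bounds on the residual are known under incoherence (Gilbert, Muthukrishnan and Strauss, 2003; Tropp, 2004). Das and Kempe (2011) bound the variance explained by greedy selection, and Hu et al. (2016) incorporate costs. Axiotis and Sviridenko (2021) match the optimal loss with $O(\kappa)$ times as many variables. Lin, Mirrokni and Woodruff (2026) show that this exponent of $\kappa$ is optimal under a small-set expansion hypothesis. Xu, Xu and Zhou (2026) derive statistical rates for exact minimization over affordable sets, computed by branch and bound. To our knowledge, the best constant for a sparse signal under an exact budget with unequal costs has not been identified.

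### 1.3 Our contributions

We propose cost-constrained regression with proxies (CRP) and prove an oracle inequality with leading constant $\rho(\kappa)$. The condition number can be arbitrarily large, and the noise term is governed by $p_0$ in place of $q$. We then show that every smaller constant is NP-hard to attain.

With $\delta=(\kappa-1)/(\kappa+1)$, the relative excess error of CRP is at most $\delta^3/2+O(\delta^5)$. In the worst case it is of order at least $\delta$ for FCR, and of order $\delta^2$ for exhaustive search among the signals. The cubic order yields a selection guarantee for proxies under a binding budget.

Section 2 describes the method. Section 3 gives the error bounds and their optimality, and Section 4 works out examples. All proofs are in Supplement S1.

## 2. Cost-constrained Regression with Proxies

### 2.1 Choosing proxies for a known signal

Let $\boldsymbol a\in\mathbb R^p$ have support $\mathcal U$. Let $\pi_{\mathcal I}\boldsymbol a$ be the vector supported in $\mathcal I$ that is closest to $\boldsymbol a$ in $\|\cdot\|_G$, and put $\ell_{\boldsymbol a}(\mathcal I)=\|\boldsymbol a-\pi_{\mathcal I}\boldsymbol a\|_G^2$. For each affordable subset of $\mathcal U$, we spend the remaining budget by solving one knapsack problem.

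> **Algorithm 1** (proxy selection). *Input:* $\boldsymbol a$, $G$, $\mathcal F$.
>
> 1. For every $\mathcal J\subset\mathcal U$ with $\mathcal J\in\mathcal F$, compute $\boldsymbol d^{\mathcal J}=G(\boldsymbol a-\pi_{\mathcal J}\boldsymbol a)$.
> 2. Find $\mathcal P_{\mathcal J}$ maximizing $\sum_{j\in\mathcal P}(d_j^{\mathcal J})^2$ over $\mathcal P\subset\mathcal U^c$ with $\mathcal J\cup\mathcal P\in\mathcal F$.
> 3. Let $\hat{\mathcal I}$ minimize $\ell_{\boldsymbol a}$ among the sets $\mathcal J\cup\mathcal P_{\mathcal J}$. Return $\hat{\mathcal I}$ and $\pi_{\hat{\mathcal I}}\boldsymbol a$.

Dynamic programming performs Step 2 in $O(pqC)$ operations for each $\mathcal J$. The *short version* of the algorithm uses a single $\mathcal J$, one that maximizes $\sum_{j\in\mathcal J}a_j^2$. It solves only two knapsack problems.

**Theorem 1.** *Suppose that $|\mathcal U|\le h$, $\kappa>1$ and $b_+(h+q)\le\kappa\,b_-(h+q)$. Put $\delta=(\kappa-1)/(\kappa+1)$ and*
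$$\rho=\rho(\kappa)=1+\frac{(\kappa-1)^3}{(3\kappa+1)^2}=\frac{(1+\delta)(2-\delta)^2}{(1-\delta)(2+\delta)^2}.$$
*For every $\mathcal I\in\mathcal F$:*

*(i) Algorithm 1 satisfies $\ell_{\boldsymbol a}(\hat{\mathcal I})\le\rho\,\ell_{\boldsymbol a}(\mathcal I)$;*

*(ii) the short version satisfies $\ell_{\boldsymbol a}(\hat{\mathcal I})\le\kappa\,\ell_{\boldsymbol a}(\mathcal I)$;*

*(iii) $\ell_{\boldsymbol a}(\mathcal I\cap\mathcal U)\le\ell_{\boldsymbol a}(\mathcal I)/(1-\delta^2)$.*

Part (ii) is the usual thresholding argument, and (iii) is a form of the Kantorovich inequality. Part (i) is the new statement. Its proof expresses the reciprocal of the loss as a diagonal entry of an inverse matrix and approximates the inverse by a quadratic polynomial. The approximation is an increasing affine function of the objective in Step 2, so the knapsack maximizes it exactly. Polynomial bounds for entries of an inverse are classical (Golub and Meurant, 2010).

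### 2.2 The estimator

We apply Algorithm 1 to a pilot estimate that ignores the budget. The pilot is iterative hard thresholding (Blumensath and Davies, 2009), with an enlarged support as in Jain, Tewari and Kar (2014). Let $H_s$ keep the $s$ entries of largest magnitude and set the others to zero.

> **Algorithm 2** (CRP). *Input:* $\mathbf X$, $\boldsymbol y$, $\mathcal F$, integers $1\le h\le s\le p$, a step size $\tau>0$, an iteration count $k$.
>
> 1. Starting from $\boldsymbol\gamma^0=\mathbf 0$, compute $\boldsymbol\gamma^{i+1}=H_s\{\boldsymbol\gamma^i+\tau\mathbf X^\top(\boldsymbol y-\mathbf X\boldsymbol\gamma^i)/n\}$ for $i<k$.
> 2. Apply Algorithm 1 to $\boldsymbol a^k=H_h(\boldsymbol\gamma^k)$. Call the output $\hat{\mathcal I}^k$ and $\hat{\boldsymbol\beta}^k$.

The output always lies in $\mathcal C$. The running time is $2^h$ times a polynomial in $n,p,C,k$, however many proxies are affordable. The short version has no factor $2^h$.

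## 3. Theoretical Analysis

Put $m=\min(2s+h,p)$ and
$$\nu=\frac{\sqrt{h/s}+\sqrt{4+h/s}}2,\qquad \lambda=\nu\max\{1-\tau b_-(m),\ \tau b_+(m)-1\}.$$
We assume $\lambda<1$, which does not require weak correlation. To see this, let $\kappa'=b_+(m)/b_-(m)>1$ and $\tau=2/\{b_+(m)+b_-(m)\}$. Since $\nu-1/\nu=\sqrt{h/s}$, the assumption is then equivalent to $\sqrt{h/s}<4\kappa'/(\kappa'^2-1)$. It therefore holds whenever $s\ge h\kappa'^2/16$.

For $\alpha\in(0,1)$, define
$$\epsilon=\sigma\sqrt{\frac{5m\log(ep/m)+3\log(1/\alpha)}n},\qquad \Delta_k=2\sqrt{b_+(m)}\,\lambda^k\|\boldsymbol\beta^{true}\|_2+\frac{6\epsilon}{1-\lambda}.$$

**Theorem 2.** *Suppose that $h\ge p_0$ and $\lambda<1$, and let $\kappa,\delta,\rho$ be as in Theorem 1. With probability at least $1-\alpha$, for all $k\ge0$,*
$$\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta^{true}\|_G\le\sqrt\rho\,A_{\mathcal C}+(1+\sqrt\rho)\Delta_k,\tag{3.1}$$
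$$\big\|\boldsymbol\beta^*|_{\mathcal I^*\setminus\hat{\mathcal I}^k}\big\|_2\le\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta^*\|_2\le\sqrt{\frac{1+2\delta}{b_-(h+q)}}\Big\{\sqrt{1+\rho}\,A_{\mathcal C}+(2+\sqrt\rho)\Delta_k\Big\}.\tag{3.2}$$
*The short version satisfies the same bounds with $\kappa$ in place of $\rho$.*

The remainder $\Delta_k$ does not involve the costs, the budget or $q$. For bounded condition numbers, $s\asymp p_0$ and fixed $\alpha$, its noise part has order $\sigma\sqrt{p_0\log(ep/p_0)/n}$. This is the minimax order for sparse regression without a budget (Raskutti, Wainwright and Yu, 2011).

By (1.2), inequality (3.2) has the form (1.3). As the design becomes orthogonal, its coefficient of $R_{\mathcal C}$ tends to $\sqrt2$, against $4+\sqrt2$ in (1.3). The coefficient improves throughout the range $r<1$, including the case $p_0>q$.

**Proposition 1.** *Suppose that $r<1$. Run either version of CRP with $h=s=\min(p_0,q)$ and $\tau=1$. Then $\lambda<0.991$. With probability at least $1-\alpha$, the error $\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta^*\|_2$ is at most $b'R_{\mathcal C}$, plus a multiple of $\lambda^k$, plus an absolute constant times $\epsilon$. Here $b'<b_2b_4$, and $b'<b_2b_4/2$ if $p_0\le q$.*

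Some multiple of $R_{\mathcal C}$ is unavoidable in (3.2) because of ties. If $G$ is the identity, $\boldsymbol\beta^{true}=(1,1)$ and $c_1=c_2=C=1$, then (1.1) has two solutions at distance $\sqrt2R_{\mathcal C}$. A gap between the best model and its competitors removes the term. Let
$$A'_{\mathcal C}=\min\{\ell_{\boldsymbol\beta^{true}}(\mathcal I)^{1/2}:\mathcal I\in\mathcal F,\ \mathcal I^*\not\subset\mathcal I\}.$$

**Corollary 1.** *Under the conditions and on the event of Theorem 2, if $A'_{\mathcal C}>\sqrt\rho\,A_{\mathcal C}+(1+\sqrt\rho)\Delta_k$, then*
$$\mathcal I^*\subset\hat{\mathcal I}^k\qquad\text{and}\qquad\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta^*\|_2\le\Delta_k/\sqrt{b_-(q)}.$$

If the budget covers all signals, then $A_{\mathcal C}=0$, and the hypothesis follows from a lower bound on the smallest signal. If instead $\mathcal I^*$ contains a proxy, Theorem 1(iii) gives $(A'_{\mathcal C})^2\le A_{\mathcal C}^2/(1-\delta^2)$. The hypothesis could then never hold with a leading constant of $1/(1-\delta^2)$ or more. Our constant is below this value for every $\kappa>1$.

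The next theorem shows that it cannot be lowered further.

**Theorem 3.** *Fix a rational $\kappa>1$. Consider instances with a rational, centered and normalized design, a known $\boldsymbol\beta^{true}$ with $p_0=2$, and integer costs and budget at most $p$. Let $q$ be the largest size of an affordable set. Finding $\boldsymbol\beta\in\mathcal C$ with*
$$\|\boldsymbol\beta-\boldsymbol\beta^{true}\|_G^2\le\rho'A_{\mathcal C}^2$$
*is NP-hard in each of the following cases:*

*(i) $b_+(q+2)\le\kappa\,b_-(q+2)$, and $\rho'$ is any constant in $[1,\rho(\kappa))$;*

*(ii) $b_+(p)\le\kappa\,b_-(p)$, and $\rho'=1+c_0\delta^3$, where $c_0>0$ is an absolute constant.*

In the hard instances, $q$ can exceed any fixed constant, so the assumptions of Theorem 2 hold with $h=2$. Without noise, the remainder in (3.1) decays geometrically. Hence the leading constant in (3.1) is optimal unless P = NP, even among algorithms whose running time is a polynomial multiplied by an arbitrary function of $p_0$. Part (ii) shows that the cubic order remains optimal when the entire Gram matrix is well conditioned.

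The factor $2^h$ in the running time cannot be replaced by a polynomial either, unless P = NP. We explain this at the end of S1.5.

## 4. Numerical Examples

The following examples are exact noiseless calculations. Both have condition number $\kappa=(1+\delta)/(1-\delta)$.

### 4.1 A motivating example

Take one signal with coefficient 1 that is too expensive, and one affordable covariate having correlation $\delta$ with it. Any selection confined to the signals has loss 1, whereas $A_{\mathcal C}^2=1-\delta^2$. Thus Theorem 1(iii) is tight. Here $A'_{\mathcal C}=1$, so Corollary 1 applies for every $\delta\in(0,1)$ once $k$ is large.

### 4.2 Comparison with FCR

Let $p=3$, $G_{12}=-\delta$ and $G_{13}=G_{23}=0$. Take costs $(1,1,2)$, budget 2 and $\boldsymbol\beta^{true}=(1,1,x)$, where $2(1-\delta)^2<x^2<2(1-\delta)$.

FCR first applies its knapsack projection to $G\boldsymbol\beta^{true}=(1-\delta,1-\delta,x)$ and selects $\{3\}$. After refitting, the vector to be projected is unchanged, so FCR never moves. Its loss is $2(1-\delta)$, whereas $\{1,2\}$ has loss $x^2$. The ratio can be arbitrarily close to $1/(1-\delta)=(\kappa+1)/2$. Since $r<1$ for small $\delta$, no sharper analysis of FCR could give (3.1), even under its original hypothesis.

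Table 1: Worst-case ratio of the squared prediction error to $A_{\mathcal C}^2$, without noise

| $\kappa$ | FCR (lower bound) | Best subset of signals | CRP (upper bound) |
|---|---|---|---|
| 1.38 | 1.19 | 1.026 | 1.002 |
| 2 | 1.5 | 1.125 | 1.020 |
| 3 | 2 | 1.333 | 1.080 |
| 9 | 5 | 2.778 | 1.653 |

## 5. Conclusion

For a sparse signal under an exact budget, $1+(\kappa-1)^3/(3\kappa+1)^2$ is the best tractable leading constant, unless P = NP. One knapsack problem per subset of the estimated signals attains it.

Our results concern squared loss and a fixed design. The optimal constant requires an upper bound $h$ on $p_0$, and its noise term scales with $h$ even when $q$ is smaller. The exact constant for globally conditioned designs, and its analogue for logistic loss, remain open.

## References

Axiotis, K. and M. Sviridenko (2021). Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research 22*.

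Bilu, Y. and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica 26*.

Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis 27*.

Briët, J., O. Regev and R. Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing 13*.

Das, A. and D. Kempe (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proceedings of ICML*.

Dinur, I. and S. Safra (2005). On the hardness of approximating minimum vertex cover. *Annals of Mathematics 162*.

Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis 49*.

Gilbert, A. C., S. Muthukrishnan and M. J. Strauss (2003). Approximation of functions over redundant dictionaries using coherence. *Proceedings of SODA*.

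Golub, G. H. and G. Meurant (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

Guruswami, V., P. Raghavendra, R. Saket and Y. Wu (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms 12*.

Hsu, D., S. M. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability 17*.

Hu, H., A. Grubb, J. A. Bagnell and M. Hebert (2016). Efficient feature group sequencing for anytime linear prediction. *Proceedings of UAI*.

Huang, J., Y. Jiao, Y. Liu and X. Lu (2018). A constructive approach to $L_0$ penalized regression. *Journal of Machine Learning Research 19*.

Hyun, H. J. and X. Wang (in press). Fast cost-constrained high dimensional regression. *Statistica Sinica*. doi:10.5705/ss.202024.0331.

Jain, P., A. Tewari and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

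Lin, H., V. Mirrokni and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing 24*.

Raskutti, G., M. J. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory 57*.

Shen, J. and P. Li (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research 18*.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory 50*.

Xu, Z., X. Xu and D. Zhou (2026). Prediction with foundation models under deployment budgets. arXiv:2611.12466.

Yu, G., H. Fu and Y. Liu (2022). High-dimensional cost-constrained regression via nonconvex optimization. *Technometrics 64*.

## Supplement S1. Proofs of Theorems

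We write $\mathbf I$ for the identity matrix and $\Pi_{\mathcal J}$ for the orthogonal projection onto the span of $\{X_j:j\in\mathcal J\}$. The vector $\boldsymbol v|_{\mathcal J}$ agrees with $\boldsymbol v$ on $\mathcal J$ and is zero elsewhere.

### S1.1 Proof of Theorem 1

Put $b=b_-(h+q)$, $\mathcal J=\mathcal I\cap\mathcal U$ and $\boldsymbol a'=\boldsymbol a|_{\mathcal U\setminus\mathcal J}$. If $\bar{\mathcal J}$ is the set used by the short version, then its output satisfies
$$\ell_{\boldsymbol a}(\hat{\mathcal I})\le\ell_{\boldsymbol a}(\bar{\mathcal J})\le\kappa b\,\big\|\boldsymbol a|_{\mathcal U\setminus\bar{\mathcal J}}\big\|_2^2\le\kappa b\|\boldsymbol a'\|_2^2\le\kappa\,\ell_{\boldsymbol a}(\mathcal I).$$
This proves (ii). If $\boldsymbol a'=\mathbf0$, then $\ell_{\boldsymbol a}(\mathcal J)=0$, and (i) and (iii) are immediate. Otherwise put $\boldsymbol e=\boldsymbol a'/\|\boldsymbol a'\|_2$.

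Call $\mathcal P\subset\mathcal U^c$ admissible if $\mathcal J\cup\mathcal P\in\mathcal F$. For such a set, let $K_{\mathcal P}$ be $1/n$ times the Gram matrix of $(\mathbf I-\Pi_{\mathcal J})\mathbf X\boldsymbol e$, indexed by 0, and the vectors $(\mathbf I-\Pi_{\mathcal J})X_j$, $j\in\mathcal P$. For $\boldsymbol x$ supported in $\mathcal P$, its quadratic form at $(x_0,\boldsymbol x)$ equals
$$\min_{\operatorname{supp}(\boldsymbol w)\subset\mathcal J}\|x_0\boldsymbol e+\boldsymbol x+\boldsymbol w\|_G^2.$$
The three summands have disjoint supports of total size at most $h+q$. Hence the spectrum of $K_{\mathcal P}$ lies in $[b,\kappa b]$. The Schur complement formula and the definition of $\boldsymbol d^{\mathcal J}$ give
$$\ell_{\boldsymbol a}(\mathcal J\cup\mathcal P)=\frac{\|\boldsymbol a'\|_2^2}{(K_{\mathcal P}^{-1})_{00}},\qquad (K_{\mathcal P})_{0j}=\frac{d_j^{\mathcal J}}{\|\boldsymbol a'\|_2}\quad(j\in\mathcal P).\tag{S.1}$$
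The entry $k_0=(K_{\mathcal P})_{00}$ does not depend on $\mathcal P$.

Let $T_2(z)=2z^2-1$, $T_3(z)=4z^3-3z$ and $e_i=1/T_i(1/\delta)$. Define $Q_i$ by
$$1-xQ_i(x)=e_i\,T_i\!\left(\frac{(\kappa+1)b-2x}{(\kappa-1)b}\right),\qquad i=2,3.$$
The right side equals 1 at $x=0$, so $Q_i$ is a polynomial of degree $i-1$. On $[b,\kappa b]$ the right side has absolute value at most $e_i$. Therefore
$$(1-e_i)(K_{\mathcal P}^{-1})_{00}\le Q_i(K_{\mathcal P})_{00}\le(1+e_i)(K_{\mathcal P}^{-1})_{00}.\tag{S.2}$$

Write $Q_3(x)=w_0+w_1x+w_2x^2$. Comparing cubic coefficients shows that $w_2>0$. By (S.1),
$$Q_3(K_{\mathcal P})_{00}=w_0+w_1k_0+w_2k_0^2+\frac{w_2}{\|\boldsymbol a'\|_2^2}\sum_{j\in\mathcal P}(d_j^{\mathcal J})^2.$$
Thus $\mathcal P_{\mathcal J}$ maximizes $Q_3(K_{\mathcal P})_{00}$ over admissible sets, one of which is $\mathcal I\setminus\mathcal U$. By (S.1) and (S.2),
$$\ell_{\boldsymbol a}(\hat{\mathcal I})\le\ell_{\boldsymbol a}(\mathcal J\cup\mathcal P_{\mathcal J})\le\frac{1+e_3}{1-e_3}\,\ell_{\boldsymbol a}(\mathcal I),\qquad \frac{1+e_3}{1-e_3}=\frac{4-3\delta^2+\delta^3}{4-3\delta^2-\delta^3}=\rho.$$
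This proves (i).

Finally, $Q_2(K_{\mathcal P})_{00}$ does not depend on $\mathcal P$. Comparing $\emptyset$ with $\mathcal I\setminus\mathcal U$ in the same way gives (iii), since $(1+e_2)/(1-e_2)=1/(1-\delta^2)$. ∎

### S1.2 Proofs of Theorem 2 and Corollary 1

For an orthogonal projection $\Pi$ of rank at most $m$ and $x>0$, the inequality of Hsu, Kakade and Zhang (2012) gives
$$\mathbb P\{\|\Pi\boldsymbol\zeta\|_2^2>\sigma^2(m+2\sqrt{mx}+2x)\}\le e^{-x}.$$
Take $x=m\log(ep/m)+\log(1/\alpha)$, and use $2\sqrt{mx}\le m+x$ and $\binom pm\le(ep/m)^m$. With probability at least $1-\alpha$,
$$\|\Pi_S\boldsymbol\zeta\|_2\le\sqrt n\,\epsilon\quad\text{for all }|S|\le m.\tag{S.3}$$
We work on this event. The next lemma is a standard analysis of the pilot; the constant $\nu$ appears in Shen and Li (2018).

**Lemma 1.** *If $\lambda<1$, then every $\boldsymbol\beta^\circ$ with at most $h$ nonzero entries satisfies*
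$$\|\boldsymbol\gamma^k-\boldsymbol\beta^\circ\|_2\le\lambda^k\|\boldsymbol\beta^\circ\|_2+\frac{\nu\tau\sqrt{b_+(s+h)}}{1-\lambda}\big(\|\boldsymbol\beta^\circ-\boldsymbol\beta^{true}\|_G+\epsilon\big).$$

*Proof.* Write $\boldsymbol\gamma^{i+1}=H_s(\boldsymbol z)=\boldsymbol z|_S$ with $|S|=s$. Let $S^\circ$ be the support of $\boldsymbol\beta^\circ$. Let $x_1$ and $x_2$ be the norms of $\boldsymbol z-\boldsymbol\beta^\circ$ on $S$ and on $S^\circ\setminus S$.

We have $|S^\circ\setminus S|\le(h/s)|S\setminus S^\circ|$, and $S$ contains the largest entries of $\boldsymbol z$. Hence $\|\boldsymbol z|_{S^\circ\setminus S}\|_2\le\sqrt{h/s}\,x_1$, and
$$\|\boldsymbol\gamma^{i+1}-\boldsymbol\beta^\circ\|_2^2\le x_1^2+(\sqrt{h/s}\,x_1+x_2)^2\le\nu^2(x_1^2+x_2^2).$$
The last step holds because $\nu^2$ is the largest eigenvalue of the middle quadratic form. Next,
$$\boldsymbol z-\boldsymbol\beta^\circ=(\mathbf I-\tau G)(\boldsymbol\gamma^i-\boldsymbol\beta^\circ)+\frac\tau n\mathbf X^\top\{\mathbf X(\boldsymbol\beta^{true}-\boldsymbol\beta^\circ)+\boldsymbol\zeta\}.$$
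Restrict this identity to $S\cup S^\circ$. That set has at most $s+h$ elements, and its union with the support of $\boldsymbol\gamma^i$ has at most $m$. By (S.3),
$$\|\boldsymbol\gamma^{i+1}-\boldsymbol\beta^\circ\|_2\le\lambda\|\boldsymbol\gamma^i-\boldsymbol\beta^\circ\|_2+\nu\tau\sqrt{b_+(s+h)}\big(\|\boldsymbol\beta^\circ-\boldsymbol\beta^{true}\|_G+\epsilon\big).$$
Iterating proves the lemma. ∎

*Proof of Theorem 2.* Since $\boldsymbol a^k$ is a nearest $h$-sparse vector to $\boldsymbol\gamma^k$, we have $\|\boldsymbol a^k-\boldsymbol\beta^{true}\|_2\le2\|\boldsymbol\gamma^k-\boldsymbol\beta^{true}\|_2$. Also $\nu\tau b_+(m)\le\nu+\lambda<3$. Lemma 1 with $\boldsymbol\beta^\circ=\boldsymbol\beta^{true}$ therefore gives
$$\|\boldsymbol a^k-\boldsymbol\beta^{true}\|_G\le\Delta_k.$$
By Theorem 1 with $\mathcal I=\mathcal I^*$,
$$\|\hat{\boldsymbol\beta}^k-\boldsymbol a^k\|_G\le\sqrt\rho\,\|\boldsymbol\beta^*-\boldsymbol a^k\|_G.\tag{S.4}$$
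The right side is at most $\sqrt\rho(A_{\mathcal C}+\Delta_k)$, and (3.1) follows.

Write $\hat{\mathcal I}=\hat{\mathcal I}^k$. The map $\pi_{\hat{\mathcal I}}$ is linear and does not increase $\|\cdot\|_G$, so
$$\|\hat{\boldsymbol\beta}^k-\pi_{\hat{\mathcal I}}\boldsymbol\beta^{true}\|_2\le\Delta_k/\sqrt{b_-(q)}.\tag{S.5}$$
Put $\boldsymbol u=\boldsymbol\beta^{true}-\pi_{\hat{\mathcal I}}\boldsymbol\beta^{true}$, $\boldsymbol v=\boldsymbol\beta^{true}-\boldsymbol\beta^*$ and $b=b_-(h+q)$. Every principal submatrix of $\mathbf I-2G/\{(1+\kappa)b\}$ of order at most $h+q$ has norm at most $\delta$. Since $G\boldsymbol u$ vanishes on $\hat{\mathcal I}$, this gives $\|\boldsymbol u|_{\hat{\mathcal I}}\|_2\le\delta\|\boldsymbol u\|_2$. Likewise $\|\boldsymbol v|_{\mathcal I^*}\|_2\le\delta\|\boldsymbol v\|_2$.

The remaining parts $\boldsymbol u'=\boldsymbol u-\boldsymbol u|_{\hat{\mathcal I}}$ and $\boldsymbol v'=\boldsymbol v-\boldsymbol v|_{\mathcal I^*}$ are restrictions of $\boldsymbol\beta^{true}$, so $\langle\boldsymbol u',\boldsymbol v'\rangle\ge0$. Hence
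$$\langle\boldsymbol u,\boldsymbol v\rangle=\langle\boldsymbol u',\boldsymbol v'\rangle+\langle\boldsymbol u',\boldsymbol v|_{\mathcal I^*}\rangle+\langle\boldsymbol u|_{\hat{\mathcal I}},\boldsymbol v\rangle\ge-2\delta\|\boldsymbol u\|_2\|\boldsymbol v\|_2,$$
and therefore
$$\|\boldsymbol u-\boldsymbol v\|_2^2\le\frac{1+2\delta}b\big(\|\boldsymbol u\|_G^2+A_{\mathcal C}^2\big).$$
Now bound $\|\boldsymbol u\|_G\le\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta^{true}\|_G$ by (3.1) and add (S.5). This gives the second inequality in (3.2). The first holds because $\hat{\boldsymbol\beta}^k$ vanishes outside $\hat{\mathcal I}$. For the short version, use Theorem 1(ii) in (S.4). ∎

*Proof of Corollary 1.* By (3.1), $\ell_{\boldsymbol\beta^{true}}(\hat{\mathcal I})^{1/2}<A'_{\mathcal C}$, so $\mathcal I^*\subset\hat{\mathcal I}$. Every vector supported in $\hat{\mathcal I}$ is affordable, so the optimality of $\boldsymbol\beta^*$ gives $\pi_{\hat{\mathcal I}}\boldsymbol\beta^{true}=\boldsymbol\beta^*$. Apply (S.5). ∎

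### S1.3 Proof of Proposition 1

Since $b_-(q)\le1$, we have $r\ge r_0:=(3+\sqrt2)\theta+(1+\sqrt2)\theta^2$. Thus $\theta<0.204$ and $b_4\ge4+\sqrt2$. When $\theta=0$, we read $b_4$ as its limit.

We claim that $\|G_{SS}-\mathbf I\|\le j\theta$ whenever $|S|\le jq$ and $j\in\{2,3\}$. Pad $G_{SS}-\mathbf I$ with zeros to order $jq$, and split the indices uniformly at random into $j$ groups of size $q$. Keep only the entries that join different groups. The resulting matrix has norm at most $(j-1)\theta$. Because the diagonal is zero, its expectation is the padded matrix multiplied by $(j-1)q/(jq-1)\ge(j-1)/j$. The claim follows.

Here $\nu=(1+\sqrt5)/2$, so $\lambda\le3\nu\theta<0.991$. In Theorem 1 we may take $\delta=0.408$, for which $\rho\le\kappa<2.38$.

If $p_0\le q$, then (3.2) and (1.2) give
$$b'\le\sqrt{1.816\times3.38}\;b_2<2.5\,b_2<b_2b_4/2.$$

If $p_0>q$, then $\boldsymbol a^k=\boldsymbol\gamma^k$. Inequality (S.4) does not use $h\ge p_0$, and for either version it yields
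$$\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta^*\|_2\le(1+\sqrt\kappa)\sqrt{b_+(2q)/b_-(2q)}\;\|\boldsymbol\gamma^k-\boldsymbol\beta^*\|_2.$$
Apply Lemma 1 with $\boldsymbol\beta^\circ=\boldsymbol\beta^*$, and use (1.2) and $\sqrt{b_+(2q)}\le1+\theta$. Since $(1+\sqrt\kappa)\nu<4.2$, we obtain
$$b'\le\frac{4.2(1+\theta)}{1-3\nu\theta}\,b_2.$$
On the other hand, direct expansion gives $r_0/\theta\ge(3+\sqrt2)(1+\theta/2)$ and $1-r_0\le(1-3\nu\theta)(1+\theta/2)$. Hence $b_4\ge(3+\sqrt2)(1+\theta)/(1-3\nu\theta)$, and $b'<b_2b_4$. ∎

### S1.4 A gap problem for indicator vectors

We use the following form of the Smooth Label Cover theorem (Guruswami et al., 2016; see also Briët, Regev and Saket, 2017). Write $[M]=\{1,\dots,M\}$. An instance consists of a regular graph with vertex set $\mathcal V$ and a map $\phi_{e,v}:[M]\to[M']$ for each edge $e$ and endpoint $v$. A labeling $a:\mathcal V\to[M]$ satisfies $e=uv$ if $\phi_{e,u}(a(u))=\phi_{e,v}(a(v))$.

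**Smooth Label Cover theorem.** *For every $\eta_1>0$ there is an integer $t_1$ such that, for every $\eta_2>0$ and suitable constants $M,M'$, the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\eta_1$ of them. The instances have these properties:*

- *every fiber of every $\phi_{e,v}$ has at most $t_1$ elements;*
- *for each vertex $v$ and labels $a\ne a'$, at most a fraction $\eta_2$ of the edges at $v$ have $\phi_{e,v}(a)=\phi_{e,v}(a')$;*
- *any fraction $z$ of the vertices spans at least a fraction $z^2/2$ of the edges.*

**Lemma 2.** *Fix $\eta\in(0,1/2]$. The input is an integer $q\ge1/\eta$ and a rational symmetric $N\times N$ matrix $B$ with $0\preceq B\preceq\mathbf I$, whose diagonal entries are equal and at most $\eta$. The ratio $N/q>1$ is a constant depending only on $\eta$. It is NP-hard to distinguish:*

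*(Y) $\mathbf1_S^\top B\mathbf1_S\ge(1-\eta)q$ for some $S$ with $|S|=q$;*

*(N) $\mathbf1_S^\top B\mathbf1_S\le\eta q$ for all $S$ with $|S|\le q$.*

The subspace and the decoding in Step 1 below come from the two papers just cited. Step 2 encodes labels by biased coordinates, as in Dinur and Safra (2005), but uses many biases at once. It rests on the familiar fact that a vector spread over many scales is nearly orthogonal to every indicator vector; compare Bilu and Linial (2006).

*Proof.* Let $L=\lceil28/\eta\rceil$, $D_i=16^i$ for $i\in[L]$, and $W=\sum_iD_i/L$. Choose $\xi\in(0,1)$ so small that
$$LW^{3/4}(\xi+\sqrt\xi)^{1/2}\le L^{-1/2}.\tag{S.6}$$
Take a Smooth Label Cover instance with $\eta_1=\xi^8/2000$ and $\eta_2=(\xi^2/16)(32t_1^2/\xi^3)^{-2}$. We write $\mathbb E_v$ for the average over vertices.

*Step 1: a subspace.* Let $\mathcal H$ consist of the families $(x_v)_{v\in\mathcal V}$, with $x_v\in\mathbb R^M$, such that
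$$\sum_{a:\,\phi_{e,u}(a)=j}x_{u,a}=\sum_{a:\,\phi_{e,v}(a)=j}x_{v,a}\qquad\text{for all }e=uv\text{ and }j\in[M'].$$
A labeling that satisfies all edges gives an element of $\mathcal H$ in which each $x_v$ is the basis vector with index $a(v)$. We show that, in the other case,
$$x\in\mathcal H,\quad\mathbb E_v\|x_v\|_2^2=1\quad\Longrightarrow\quad\mathbb E_v\|x_v\|_4\le(\xi+\sqrt\xi)^{1/2}.\tag{S.7}$$

Suppose that at least a fraction $\xi$ of the vertices have $\|x_v\|_\infty\ge\xi$. Let $\mathcal V_0$ consist of those that also have $\|x_v\|_2^2\le2/\xi$. By Markov's inequality, $\mathcal V_0$ contains at least a fraction $\xi/2$ of the vertices, so it spans at least a fraction $\xi^2/8$ of the edges. For $v\in\mathcal V_0$, put
$$\Lambda_v=\{a:|x_{v,a}|\ge\xi/2\},\qquad\Lambda'_v=\{a:|x_{v,a}|\ge\xi/(4t_1)\}.$$
Then $|\Lambda_v|\le8/\xi^3$ and $|\Lambda'_v|\le32t_1^2/\xi^3$.

Call an edge inside $\mathcal V_0$ good if $\phi_{e,v}$ is injective on $\Lambda'_v$ at both endpoints. By a union bound over pairs of labels, injectivity fails on at most a fraction $\eta_2(32t_1^2/\xi^3)^2=\xi^2/16$ of all edges. So at least a fraction $\xi^2/16$ are good.

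On a good edge $uv$, pick $a$ with $|x_{u,a}|\ge\xi$. In any fiber, the labels outside $\Lambda'_u$ or $\Lambda'_v$, respectively, contribute at most $\xi/4$. The sum over the fiber of $a$ therefore has absolute value at least $3\xi/4$. The matching fiber at $v$ has the same sum and contains at most one label of $\Lambda'_v$, so it contains a label of $\Lambda_v$.

Now label each $v\in\mathcal V_0$ independently and uniformly from $\Lambda_v$. The expected fraction of satisfied edges is at least $(\xi^2/16)(\xi^3/8)^2>\eta_1$, a contradiction. Hence fewer than a fraction $\xi$ of the vertices have $\|x_v\|_\infty\ge\xi$, and Cauchy–Schwarz gives $\mathbb E_v\|x_v\|_\infty\le\xi+\sqrt\xi$. Since $\|x_v\|_4^2\le\|x_v\|_\infty\|x_v\|_2$, a second application gives (S.7).

*Step 2: an encoding with $L$ scales.* Put $K=L\,16^{LM}$. Let $\Omega_i$ contain $KD_i^{1-M}\ge L$ copies of each string $\omega\in[D_i]^M$, and let $\Omega$ be the disjoint union of the $\Omega_i$. Give every point mass $1/(KL)$, so that $\Omega_i$ has mass $D_i/L$ and $\Omega$ has mass $W$. For $x\in\mathbb R^M$, define
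$$f_x(\omega)=\sum_{a}x_a\big(\mathbf1\{\omega_a=1\}-1/D_i\big),\qquad\omega\in\Omega_i.$$
Under the uniform law on $\Omega_i$, the bracketed terms are independent and centered. Their variance is $D_i^{-1}(1-D_i^{-1})$ and their fourth moment is at most $D_i^{-1}$. Consequently,
$$\int_\Omega f_x^2\ge\frac{14}{15}\|x\|_2^2,\qquad\int_{\Omega_i}|f_x|\le\frac{\sqrt{D_i}}L\|x\|_2,\qquad\int_{\Omega_i}f_x^4\le\frac{3\|x\|_2^4}{LD_i}+\|x\|_4^4.\tag{S.8}$$

Let $S\subset\Omega$ have mass $\mu>0$, and put $u_i=D_i/(L\mu)$. If $u_i\le1$, the second bound in (S.8) gives
$$\int_{S\cap\Omega_i}|f_x|\le\sqrt{\mu/L}\;u_i^{1/2}\|x\|_2.$$
If $u_i>1$, Hölder's inequality and the third bound give
$$\int_{S\cap\Omega_i}|f_x|\le\sqrt{\mu/L}\,(3/u_i)^{1/4}\|x\|_2+W^{3/4}\|x\|_4.$$
The $u_i$ form a geometric sequence with ratio 16, and $4/3+2\cdot3^{1/4}<4$. Summing over $i$ gives
$$\int_S|f_x|\le4\sqrt{\mu/L}\,\|x\|_2+LW^{3/4}\|x\|_4.\tag{S.9}$$

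*Step 3: the matrix.* Use the index set $\mathcal V\times\Omega$, of size $N$, and put $q=|\mathcal V|KL$. Then $N/q=W$ and $q\ge1/\eta$. For $x\in\mathcal H$, define $\boldsymbol f\in\mathbb R^N$ by $\boldsymbol f(v,\omega)=f_{x_v}(\omega)$. Let $\Pi$ be the orthogonal projection onto the space of these vectors. It is rational and computable in polynomial time.

If a labeling $a$ satisfies all edges, take $S=\{(v,\omega):\omega_{a(v)}=1\}$, which has $q$ elements. The corresponding $\boldsymbol f$ satisfies
$$\|\mathbf1_S-\boldsymbol f\|_2^2=\frac qL\sum_iD_i^{-1}\le\frac qL.$$
Hence $\mathbf1_S^\top\Pi\mathbf1_S\ge(1-1/L)q$.

In the other case, let $|S|\le q$. The masses $\mu_v$ of the sections of $S$ satisfy $\mathbb E_v\mu_v\le1$. For $x\in\mathcal H$ with $\mathbb E_v\|x_v\|_2^2=1$, average (S.9) over $v$ and use Cauchy–Schwarz, (S.7) and (S.6). This gives $|\mathbf1_S^\top\boldsymbol f|\le5q/\sqrt L$. By (S.8), $\|\boldsymbol f\|_2^2\ge14q/15$. Hence $\mathbf1_S^\top\Pi\mathbf1_S\le27q/L$.

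Every $\boldsymbol f$ is constant on groups of at least $L$ copies, so $\Pi_{jj}\le1/L$. Raise each diagonal entry of $\Pi$ to $1/L$, divide by $1+1/L$, and call the result $B$. Then
$$\Pi\preceq(1+1/L)B\preceq\Pi+\mathbf I/L,$$
and every diagonal entry of $B$ equals $1/(L+1)$. Since $L\ge28/\eta$, all the assertions follow. ∎

### S1.5 Proof of Theorem 3

Take $B$ and $q$ from Lemma 2, with $\eta$ to be chosen. Put
$$t=\frac{\delta^2}2,\qquad\omega_\pm=1-t\pm\frac\delta2=\frac{(1\pm\delta)(2\mp\delta)}2,\qquad\Sigma=\omega_+\mathbf I-\delta B.$$
The spectrum of $\Sigma$ lies in $[\omega_-,\omega_+]$. Let $N_0=q+2$ in case (i) and $N_0=N$ in case (ii). Choose $\chi>0$, with $\chi/\sqrt2$ a rational number of polynomial bit length, such that $(1-\eta)t\le\chi^2N_0\le t$.

*The instance.* Put $D=\chi^2+\Sigma_{11}$. Let $F$, $F'$ and $Z\in\mathbb R^N$ be uncorrelated, with variances $1$ and $2D-1$ and covariance matrix $\Sigma$. We have
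$$2D-1=1+\delta-\delta^2+2\chi^2-2\delta B_{11}\in[1-\delta,1+\delta],$$
because $2\chi^2\le\delta^2$ and $0\le B_{11}\le1/2$. The $p=N+2$ variables
$$\frac{F+F'}{\sqrt2},\qquad\frac{F-F'}{\sqrt2},\qquad\chi F+Z_j\quad(j\in[N])$$
all have variance $D$. Let $G$ be their correlation matrix, which is rational and positive definite.

Set $\boldsymbol\beta^{true}=(1,1,0,\dots,0)$. The two signals cost $q+1$ each, the other variables cost 1, and $C=q$. The affordable sets are exactly the sets of at most $q$ proxies.

To realize $G$ by a rational design, take its rational $LDL^\top$ factorization. Write each diagonal entry $u/v$ as $uv/v^2$. The binary expansion of $uv$ expresses it as a sum of $O(1+\log uv)$ rational squares, as in Lin, Mirrokni and Woodruff (2026). This gives a rational matrix $Y$, with $n_0$ rows say, such that $Y^\top Y=G$. Stack $Y,Y,-Y,-Y$, add zero rows until there are $n=4n_0^2$, and multiply by $n_0$. The resulting $\mathbf X$ is centered and satisfies $\mathbf X^\top\mathbf X/n=G$.

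*The condition number.* Let $\boldsymbol x\in\mathbb R^N$ have at most $N_0$ nonzero entries. Put $z=\chi\sum_jx_j$, so that $z^2\le t\|\boldsymbol x\|_2^2$. The variance of $x_0F+\sum_jx_j(\chi F+Z_j)$ is $(x_0+z)^2+\boldsymbol x^\top\Sigma\boldsymbol x$. We have
$$(1-\delta)x_0^2-(\delta^{-1}-1)z^2\le(x_0+z)^2\le(1+\delta)x_0^2+(\delta^{-1}+1)z^2,$$
and
$$\omega_--(\delta^{-1}-1)t=1-\delta,\qquad\omega_++(\delta^{-1}+1)t=1+\delta.$$
So the variance lies between $1-\delta$ and $1+\delta$ times $x_0^2+\|\boldsymbol x\|_2^2$.

The variable $F'$ is uncorrelated with $F$ and $Z$, and its variance lies in $[1-\delta,1+\delta]$. The two signals are an orthogonal transformation of $(F,F')$. It follows that $b_+(q+2)\le\kappa b_-(q+2)$ in case (i), and $b_+(p)\le\kappa b_-(p)$ in case (ii).

*The gap.* The true regression function corresponds to $\sqrt2F$. By the Sherman–Morrison formula, a set $S$ of proxies has loss
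$$\ell_{\boldsymbol\beta^{true}}(S)=\frac{2/D}{1+\chi^2\mathbf1^\top(\Sigma_{SS})^{-1}\mathbf1}.$$
In case (Y), Cauchy–Schwarz shows that the promised set satisfies
$$\mathbf1^\top(\Sigma_{SS})^{-1}\mathbf1\ge\frac{q^2}{\mathbf1^\top\Sigma_{SS}\mathbf1}\ge q\,g_Y,\qquad g_Y=\frac1{\omega_-+\delta\eta}.$$
In case (N), convexity of $x\mapsto1/(\omega_+-\delta x)$ on $[0,1]$ gives $(\Sigma_{SS})^{-1}\preceq\mathbf I/\omega_++\delta B_{SS}/(\omega_+\omega_-)$. Every affordable set therefore satisfies
$$\mathbf1^\top(\Sigma_{SS})^{-1}\mathbf1\le q\,g_N,\qquad g_N=\frac1{\omega_+}+\frac{\delta\eta}{\omega_+\omega_-}.$$
An algorithm with ratio $\rho'$ thus distinguishes (Y) from (N), by the loss of its output, whenever
$$\rho'<\Gamma:=\frac{1+\chi^2q\,g_Y}{1+\chi^2q\,g_N}.$$

In case (i), let $\eta\to0$. Then $q\ge1/\eta$ forces $\chi^2q\to t$, uniformly over the instances, and
$$\Gamma\to\frac{1+t/\omega_-}{1+t/\omega_+}=\frac{(2-\delta)\,\omega_+}{(2+\delta)\,\omega_-}=\rho(\kappa).$$
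A sufficiently small fixed $\eta$ proves (i).

In case (ii), take $\eta=1/10$, so that $W=N/q$ is an absolute constant. Suppose first that $\delta\le1/2$. Then $\omega_-\ge5/8$, $1\le\omega_+\le9/8$ and $\omega_-+\delta\eta\le1$. Hence
$$g_Y-g_N=\frac\delta{\omega_+}\left(\frac{1-\eta}{\omega_-+\delta\eta}-\frac\eta{\omega_-}\right)\ge\frac\delta2.$$
Also $\chi^2q\ge0.45\,\delta^2/W$ and $1+\chi^2qg_N\le2$, so $\Gamma>1+\delta^3/(10W)$. For $\delta>1/2$, use the instances built for $\delta=1/2$. This proves (ii) with $c_0=1/(80W)$. ∎

*Dependence of the running time on $p_0$.* Let $G$ be the unit-diagonal multiple of $G_0=\mathbf I-(1-1/\kappa)B$, whose condition number is at most $\kappa$. Take $\boldsymbol\beta^{true}=\mathbf1$, unit costs and budget $N-q$, with $q$ as in Lemma 2. A related construction appears in Lin, Mirrokni and Woodruff (2026).

In case (Y), dropping the promised set gives $G_0$-loss at most $q(1/\kappa+\eta)$. In case (N), every affordable $\boldsymbol\beta$ vanishes on some set $S$ of size $q$. Since $G_0^{-1}\preceq\mathbf I+(\kappa-1)B$, Cauchy–Schwarz gives
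$$q^2=\{\mathbf1_S^\top(\mathbf1-\boldsymbol\beta)\}^2\le q(1+\kappa\eta)\,\|\mathbf1-\boldsymbol\beta\|_{G_0}^2.$$
For small $\eta$, the ratio between the two cases exceeds $\rho(\kappa)$. So $\rho(\kappa)$ cannot be attained in time that is also polynomial in $p_0$, unless P = NP.
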